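\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}[1]{\left|#1\right|_\circ}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convex-concave saddle points are as easy to learn as linearly perturbed best responses, up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for stochastic saddle point problems are usually obtained one setting at a time, by adapting a proof from stochastic minimization. We prove a general transfer theorem. Let the loss be convex-concave and Lipschitz on compact convex sets. Let $\cR_n$ be the minimax excess risk of learning the two best responses from $n$ samples, in the worst case over a fixed strategy of the opponent and a known linear term in the objective. Then an explicit average of empirical saddle points has expected duality gap $\cO(\log n\cdot\cR_{cn/\log n}+B/n^2)$, where $B$ is the Lipschitz constant times the diameter. In the worst case over known convex regularizers, the minimax gap is at least $\cR_n/2$. The linear terms cannot be left out: there are bounded matrix games whose unperturbed best responses are learnable at a uniform rate $\cO(\sqrt{\log n/n})$, but whose equilibria need arbitrarily many samples. Finally, for strongly convex-strongly concave losses with Lipschitz noise, averaging over half-samples gives gap $\cO((1+\log(1/\delta))/n)$ with probability $1-\delta$. This bound is dimension-free, needs no smoothness or weak coupling, and lets each player's norm depend arbitrarily on the opponent's strategy.
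\end{abstract}

\section{Introduction}

Many learning tasks involve two groups of variables with opposite goals. Examples are AUC maximization \cite{ying}, policy evaluation \cite{du}, learning under the worst of several groups \cite{sagawa}, and zero-sum games with random payoffs \cite{zhang}.

We study the stochastic saddle point (SSP) problem
\begin{equation}\label{ssp}
\min_{x\in\X}\max_{y\in\Y}\ \bigl[F(x,y)+V_x(x)-V_y(y)\bigr],\qquad F(x,y)=\PP F(x,y,\xi).
\end{equation}
Here $\X,\Y\subset\R^d$ are compact and convex, and $\PP$ is the expectation under an unknown distribution $P$ on a set $\Xi$. The \emph{regularizers} $V_x,V_y$ are known proper lower semicontinuous convex functions. They may be zero, and they may encode constraints by taking the value $+\infty$. We observe an i.i.d.\ sample $S_n=(\xi_1,\dots,\xi_n)$ from $P$. The sample-average approximation (SAA) \cite{shapiro} on a subsample $R$ is
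\begin{equation}\label{esp}
\min_{x\in\X}\max_{y\in\Y}\ \bigl[\PP_RF(x,y,\xi)+V_x(x)-V_y(y)\bigr],
\end{equation}
where $\PP_R$ averages over $R$. Its solution $\hat z(R)$ is the empirical saddle point (ESP).

\begin{definition}
The duality gap, or strong excess risk, of $z=(x,y)$ is
\[
\Delta(z)=\max_{y'\in\Y}\bigl[F(x,y')+V_x(x)-V_y(y')\bigr]-\min_{x'\in\X}\bigl[F(x',y)+V_x(x')-V_y(y)\bigr].
\]
\end{definition}

The existing bounds on $\Delta(\hat z)$ carry a particular argument over from minimization. Zhang et al.\ \cite{zhang} carry over stability, and need a smooth coupling between $x$ and $y$. Pirau \cite{pirau} carries over the local norms of \cite{pz}, and needs the coupling to be weaker than the curvature as well. Behind these works lies one question: \emph{is a saddle point ever statistically harder than the minimization problems obtained by freezing one of the players?} To state it, we use the following quantities.

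\begin{definition}\label{rates}
The best-response rate of the first player is
\begin{equation}\label{br}
\cR^x_n=\sup_{y\in\Y,\ a\in\R^d}\ \inf_{\tilde x}\ \sup_P\ \Bigl\{\EE\bigl[F(\tilde x,y)+\langle a,\tilde x\rangle\bigr]-\min_{x\in\X}\bigl[F(x,y)+\langle a,x\rangle\bigr]\Bigr\}.
\end{equation}
The infimum is over all estimators $\tilde x(S_n)\in\X$, and $P$ ranges over all distributions on $\Xi$. The rate $\cR^y_n$ is defined in the same way for the losses $-F(x,\cdot,\xi)$, and $\cR_n=\cR_n^x+\cR_n^y$. We write $\cR_n^0$ for this sum when only $a=0$ is allowed. The saddle point rate is
\[
\cG_n=\sup_{V_x,V_y}\ \inf_{\tilde z}\ \sup_P\ \EE\,\Delta(\tilde z(S_n)).
\]
\end{definition}

These rates belong to the given loss $F$, not to a class of losses. The learner in \eqref{br} knows $y$ and $a$, and may use a different method for each of them.

\textbf{Notation.} We write $\Z=\X\times\Y$ and $V(z)=V_x(x)+V_y(y)$. The constants $c,C$, and those hidden in $\cO(\cdot)$ in Sections \ref{main} to \ref{proof}, are absolute. An index set is identified with the corresponding multiset of observations. A \emph{random $m$-subsample} is drawn uniformly without replacement. Ties between solutions are broken by the least Euclidean norm, so $\hat z(R)$ does not depend on the order of the observations.

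\textbf{Contributions.} We answer the question above for convex-concave losses.
\begin{enumerate}
\item For every Lipschitz convex-concave loss, $\cG_n$ and $\cR_n$ agree up to logarithmic factors in the risk and the sample size, and an additive term of order $n^{-2}$ (Theorem~\ref{transfer}). No curvature, smoothness, weak coupling or uniform convergence is assumed. The upper bound is attained by one average of ESP solutions, which uses neither the best-response learners nor any norm.
\item The same statement with $\cR_n^0$ in place of $\cR_n$ is false, even for unregularized matrix games (Theorem~\ref{counter}).
\item For strongly convex-strongly concave losses with Lipschitz noise, we remove the logarithms and obtain a dimension-free high-probability bound (Theorem~\ref{fast}). Compared with \cite{pirau}, this drops the dimension, the smoothness assumption and the weak coupling assumption, at the price of averaging the ESP over half-samples. It also covers norms that change with the opponent's strategy.
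\end{enumerate}
Table~\ref{tab} compares the upper bounds with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Bounds on the duality gap}\label{tab}
\begin{tabular}{@{}llp{4.5cm}ll@{}}
\toprule
Algorithm & Reference & Assumptions & Measure & Rate\\
\midrule
ESP & \cite{zhang} & SC-SC, Lipschitz, smooth & mean & $1/n$\\
ESP & \cite{liliu} & SC-SC, Lipschitz, smooth & h.p. & $\log n\,\log(1/\delta)/n$\\
ESP & \cite{pirau} & SC-SC, Lipschitz, smooth and weak coupling & h.p. & $(d+\log(1/\delta))/n$\\
Epoch-GDA & \cite{yan} & SC-SC, Lipschitz, Euclidean & h.p. & $\tilde\cO(\log(1/\delta)/n)$\\
\midrule
Averaged ESP & Theorem \ref{fast} & SC-SC and Lipschitz noise in opponent-dependent seminorms & h.p. & $(1+\log(1/\delta))/n$\\
Averaged ESP & Theorem \ref{transfer} & C-C, Lipschitz & mean & $\log n\,\cR_{cn/\log n}+n^{-2}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize C-C: convex-concave. SC-SC: strongly convex-strongly concave. h.p.: with probability $1-\delta$. Lipschitz constants, diameters and curvatures are suppressed.}
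\end{table}

\section{Related work}

Stochastic approximation solves SSP problems at rate $n^{-1/2}$ when the domain has a suitable prox-function \cite{nemirovski}, and at a rate close to $n^{-1}$ in the Euclidean SC-SC case \cite{yan}. The general reduction behind such results passes through online regret \cite{freund}. It needs a player who competes against a changing sequence of opponents. In \eqref{br} the opponent is fixed and the data are i.i.d.

For minimization, stability was developed in \cite{be} and related to learnability in \cite{ssss}. The latter paper also shows, with a polynomial loss in the rate, that learnability forces the empirical optimal value to converge. Our Lemma~\ref{bias} is a sharper statement of this kind. The bias of the SAA value and its monotonicity are classical \cite{mak}. High-probability fast rates were studied in \cite{kz,nguyen} for strongly convex losses and in \cite{pz} under local norms.

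Generalization for minimax problems was studied in \cite{zhang,lei,liliu,pirau,zhu}. Ozdaglar et al.\ \cite{ozdaglar} compare the possible error measures. Bassily et al.\ \cite{bassily} obtain nearly optimal bounds on the strong gap of Euclidean Lipschitz problems by recursive regularization. Each of these results concerns a class defined by fixed norms. We know of no earlier comparison between the minimax rates of an arbitrary convex-concave loss and of its one-player problems.

Averaging over subsamples is bagging \cite{breiman,by}. It is known to give stability \cite{soloff} and optimal PAC learning \cite{larsen}. Our subsamples are drawn by a form of biased reservoir sampling \cite{aggarwal}. The proof of Lemma~\ref{bias} uses exponential weights, as in the Bayesian bootstrap \cite{rubin}. The proof of Theorem~\ref{fast} conditions on the bad event, as in Marton's method \cite{marton}.

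\section{Assumptions and main results}\label{main}

The first assumption is in force throughout.

\begin{assumption}\label{cc}
The loss $F$ is bounded and measurable. For every $\xi\in\Xi$, the function $F(\cdot,\cdot,\xi)$ is continuous, convex in $x$ and concave in $y$.
\end{assumption}

The second one enters the transfer theorem only through a remainder term.

\begin{assumption}\label{lip}
For all $x,y,\xi$, the functions $F(\cdot,y,\xi)$ and $F(x,\cdot,\xi)$ are $L_x$- and $L_y$-Lipschitz under two fixed norms. We put $B=L_x\operatorname{diam}\X+L_y\operatorname{diam}\Y$, with the diameters taken in these norms.
\end{assumption}

The third one replaces Assumption~\ref{lip} in the high-probability result.

\begin{assumption}\label{local}
For every $y\in\Y$ there is a seminorm $\|\cdot\|_{[y]}$ such that, for all $x,x'\in\X$, $\xi,\xi'\in\Xi$ and $\alpha\in[0,1]$,
\[
F(\alpha x+(1-\alpha)x',y,\xi)\le\alpha F(x,y,\xi)+(1-\alpha)F(x',y,\xi)-\frac{\sigma_x\alpha(1-\alpha)}2\|x-x'\|_{[y]}^2,
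\]
and $F(\cdot,y,\xi)-F(\cdot,y,\xi')$ is $M_x$-Lipschitz under $\|\cdot\|_{[y]}$. For every $x\in\X$ the same holds for $-F(x,\cdot,\xi)$, with a seminorm $\|\cdot\|_{[x]}$ and constants $\sigma_y,M_y$. All four constants are positive, and we put
\[
\kappa=\frac{M_x^2}{\sigma_x}+\frac{M_y^2}{\sigma_y}.
\]
\end{assumption}

No relation between the seminorms of different opponents is required. A loss that is SC-SC and Lipschitz under fixed norms, as in \cite[Assumptions 1 and 2]{pirau}, satisfies Assumption~\ref{local} with $M_x=2L_x$ and $M_y=2L_y$.

We now define the estimator. Take integers $m,K\ge1$ with $m+K\le n$. Let $R_0=\{1,\dots,m\}$, and form disjoint blocks $I_1,\dots,I_K$ of size $\lfloor(n-m)/K\rfloor$ from the remaining indices. For $k=1,\dots,K$, let $R_k$ be a random $m$-subsample of $R_{k-1}\cup I_k$. The \emph{averaged ESP} is
\begin{equation}\label{est}
\bar z_{m,K}=\EE\bigl[\hat z(R_K)\mid S_n\bigr].
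\end{equation}
For $K=1$ this is the mean of $\hat z(R)$ over all $m$-subsets $R$ of the sample. For larger $K$, the inclusion probabilities decay geometrically from the last block to the first.

\begin{theorem}\label{transfer}
Under Assumptions \ref{cc} and \ref{lip}, for every distribution $P$ and all regularizers,
\begin{equation}\label{mainbound}
\EE\,\Delta(\bar z_{m,K})\le 8K\,\cR_{\lfloor m/120\rfloor}+B\left(18Ke^{-m/960}+m\Bigl(\frac{Km}n\Bigr)^K\right).
\end{equation}
Moreover, for all $n\ge2$,
\begin{equation}\label{equiv}
\frac12\cR_n\ \le\ \cG_n\ \le\ C\min\left\{\log n\cdot\cR_{\lfloor cn/\log n\rfloor}+\frac B{n^2},\ \ \cR_{\lfloor cn^{1/3}\rfloor}+\frac B{n^{1/3}}\right\}.
\end{equation}
\end{theorem}

By the first upper bound in \eqref{equiv}, a best-response rate $n^{-\gamma}$ with $0<\gamma\le1$ gives a duality gap of order $n^{-\gamma}\log^{1+\gamma}n$. A larger constant in the choice of $K$ replaces $n^{-2}$ by any fixed negative power of $n$. The second upper bound covers arbitrarily slow rates: over any family of losses with bounded $B$, $\cG_n\to0$ uniformly if and only if $\cR_n\to0$ uniformly.

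One might expect that the linear terms are needed only when \eqref{ssp} has regularizers. This is not so.

\begin{theorem}\label{counter}
For every $n\ge1$ there is a matrix game $F(x,y,\xi)=x^\top A_\xi y$, on two simplices with $d=2^{2^{n+1}}$ vertices and with entries in $\{-1,0,1\}$, such that:
\begin{enumerate}
\item[(a)] $\cR_k^0\le C\sqrt{\log k/k}$ for all $k\ge2$;
\item[(b)] with $V_x=V_y=0$, every estimator $\tilde z$ satisfies $\sup_P\EE\,\Delta(\tilde z(S_n))\ge1/3$.
\end{enumerate}
\end{theorem}

Our last result has no logarithms of $n$ and holds with high probability. Continuous regularizers can be included in $F$ here, since they do not change $M_x$ and $M_y$.

\begin{theorem}\label{fast}
Let Assumptions \ref{cc} and \ref{local} hold, let $V_x=V_y=0$, and let $n\ge2$. For every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta\bigl(\bar z_{\lfloor n/2\rfloor,1}\bigr)\le\left(\frac{M_x^2}{\sigma_x}+\frac{M_y^2}{\sigma_y}\right)\frac{75+2\log(1/\delta)}n .
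\]
\end{theorem}

\begin{remark}\label{logneeded}
In Theorem~\ref{transfer}, one logarithm is unavoidable for any average of ESP solutions. Let $\Y$ be a point, $\X=[n^{-2},1-n^{-2}]$, $\Xi=\{0,1\}$ and $F=-\xi\log x-(1-\xi)\log(1-x)$, so that $B\le n^2$.

Given $k$ observations, let $\tilde x$ minimize the objective in \eqref{br} with $p=P(\xi=1)$ replaced by $\tilde p=(1+\sum_i\xi_i)/(k+2)$. Put $u=x/\tilde x$ and $v=(1-x)/(1-\tilde x)$. By the optimality condition for $\tilde x$, its excess risk over $x$ is at most
\[
p\log u+(1-p)\log v+1-\tilde pu-(1-\tilde p)v\le\KL(p\,\|\,\tilde p).
\]
Both $p/\tilde p$ and $(1-p)/(1-\tilde p)$ have mean at most $(k+2)/(k+1)$. Jensen's inequality therefore gives $\cR_k\le1/(k+1)$.

Now let $p=1/n$ and $V=0$. With probability at least $1/4$ all $n$ observations vanish. Then every $\hat z(R)$ equals $n^{-2}$, and this point has gap at least $(\log n-1)/n$.
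\end{remark}

\section{Examples}

In both examples the geometry of a player's problem is set by the opponent.

\subsection{Matrix games and extensive-form games}

Consider a finite two-player zero-sum game tree with perfect recall and possibly imperfect information. In the sequence form \cite{stengel}, a leaf $h$ is reached with probability $\pi_{x,y}(h)=c(h)x(h)y(h)$. Here $c(h)$ is the known contribution of chance, and $x(h),y(h)$ are linear functions of the strategies. An observation $\xi$ specifies payoffs $A_\xi(h)\in[-1,1]$ at all leaves. Fix fully mixed strategies $x_0,y_0$ and $\lambda>0$, and regularize the payoff as in \cite{perolat}:
\[
F(x,y,\xi)=\sum_h\pi_{x,y}(h)\left[A_\xi(h)+\lambda\log\frac{x(h)}{x_0(h)}-\lambda\log\frac{y(h)}{y_0(h)}\right].
\]

We check Assumption~\ref{local}. For fixed $y$, the loss is a linear function of $x$ plus $\lambda$ times the negative entropy of $\pi_{x,y}$. By Pinsker's inequality it is $\lambda$-strongly convex under
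\[
\|u\|_{[y]}=\sum_hc(h)y(h)|u(h)|,
\]
and we may take $M_x=2$. The second player is symmetric, so $\kappa=8/\lambda$. Theorem~\ref{fast} bounds the gap of the regularized game by
\[
\cO\left(\frac{1+\log(1/\delta)}{\lambda n}\right)
\]
with probability $1-\delta$, whatever the size and depth of the tree. The seminorm vanishes on the parts of the tree that $y$ avoids, so the loss need not be strongly convex under any fixed norm.

One simultaneous move gives the entropy-regularized matrix game of \cite[Section 4.1]{pirau}. The bound there has a factor $d$, and needs $\lambda>1$ and a truncated simplex. The bound for the averaged ESP has none of these restrictions.

\subsection{Worst-group risk}

Let $x=(x_1,\dots,x_J)$ range over any compact convex subset of a product of Euclidean unit balls. The subset may tie the groups together through shared parameters or a common budget. Let $\Y$ be the simplex and
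\[
F(x,y,\xi)=\sum_{j=1}^Jy_j\,\ell_j(x_j,\xi),
\]
where each $\ell_j(\cdot,\xi)$ is convex, $L$-Lipschitz and bounded by $L$ in absolute value. The natural norm that serves all $y$ is $\max_j\|x_j\|_2$. General bounds for this $\ell_\infty$-type geometry are polynomial in $J$.

For fixed $y$, however, the loss is $L$-Lipschitz under the Euclidean seminorm $\|x\|_{[y]}^2=\sum_jy_j\|x_j\|_2^2$, and $\|x\|_{[y]}\le1$ on $\X$. Empirical risk minimization with the penalty $Ln^{-1/2}\|x\|_{[y]}^2$ has excess risk $\cO(L/\sqrt n)$ by the stability argument of \cite{be,ssss}. A known linear term does not affect that argument. For the second player, plugging in empirical means gives $\cR_n^y\le L\sqrt{2\log J/n}$. Theorem~\ref{transfer} now yields
\[
\cG_n=\cO\left(L\sqrt{\frac{\log(2J)\,\log^3n}n}\right).
\]

If the $\ell_j$ are $\sigma$-strongly convex and $-\lambda\sum_jy_j\log y_j$ is added to $F$, then Theorem~\ref{fast} applies with $\kappa=4L^2(1/\sigma+1/\lambda)$. The resulting fast rate does not depend on $J$.

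\section{Proof}\label{proof}

The argument departs from earlier analyses of the ESP in two ways.
\begin{enumerate}
\item We never bound an empirical process over both players, and we never use continuity of the best-response maps. Every statistical step changes one strategy while its opponent is frozen.
\item Averaging over subsamples weakens the dependence of a solution on a block of data, while nearly preserving its empirical gap on that block. After $K$ repetitions the block is almost a test set.
\end{enumerate}

For $z=(x,y)$ and $w=(x',y')$ in $\Z$, let $\Phi(z,w)$ be the function
\[
\xi\mapsto F(x,y',\xi)-F(x',y,\xi).
\]
It is convex in $z$ and concave in $w$, and $\Phi(z,w)=-\Phi(w,z)$. Put
\[
\Gamma_R(z)=\max_{w\in\Z}\bigl[\PP_R\Phi(z,w)-V(w)\bigr],
\]
and define $\Gamma(z)$ in the same way with $\PP$ in place of $\PP_R$. Then
\begin{equation}\label{gamma}
\Delta(z)=\Gamma(z)+V(z),\qquad \Gamma_R(\hat z(R))+V(\hat z(R))=0 .
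\end{equation}

\subsection{Proof of Theorem \ref{transfer}}

We pass from best responses to saddle points through the bias of the SAA value,
\begin{equation}\label{bm}
b_m=\sup\Bigl\{\min_{z\in\Z}\PP_T\ell(z)-\EE\min_{z\in\Z}\PP_R\ell(z)\Bigr\}.
\end{equation}
The supremum is over all losses $\ell(z)=\Phi(z,w)+\langle a,z\rangle$ with $w\in\Z$ and $a\in\R^{2d}$, and over all finite multisets $T$ of at least $m$ points of $\Xi$. The expectation is over a random $m$-subsample $R$ of $T$.

\begin{lemma}\label{avg}
Let Assumption \ref{cc} hold, and let $R$ be a random $m$-subsample of a fixed multiset $T$. Let $z_R\in\Z$ depend on $R$ in any way, and put $\bar z=\EE z_R$. Then
\begin{align}
\PP_T\Phi(\bar z,w)&\le\EE\,\PP_R\Phi(z_R,w)+b_m\quad\text{for all }w\in\Z,\label{avg1}\\
\EE\,\Gamma_R(\bar z)&\le\EE\,\Gamma_R(z_R)+2b_m.\label{avg2}
\end{align}
\end{lemma}

\begin{lemma}\label{chain}
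Under Assumptions \ref{cc} and \ref{lip}, $\ \EE\,\Delta(\bar z_{m,K})\le2Kb_m+Bm(Km/n)^K$.
\end{lemma}

\begin{lemma}\label{bias}
Under Assumptions \ref{cc} and \ref{lip}, $\ b_m\le4\cR_{\lfloor m/120\rfloor}+9Be^{-m/960}$.
\end{lemma}

The proofs are in Appendices \ref{appA} and \ref{appB}. Lemmas \ref{chain} and \ref{bias} give \eqref{mainbound}.

The sequence $\cR_n$ is nonincreasing. So for large $n$, the first upper bound in \eqref{equiv} follows from \eqref{mainbound} with $K=\lceil3\log_2n\rceil$ and $m=\lfloor n/(2K)\rfloor$. The second follows with $K=1$ and $m=\lfloor n^{1/3}\rfloor$. Bounded values of $n$ are absorbed in $C$, because a minimizer of $V$ has gap at most $B$.

For the lower bound, take $V_x=\langle a,\cdot\rangle$, and let $V_y$ be zero at a point $y$ and $+\infty$ elsewhere. An estimator with finite expected gap must output $y$, and its gap is then the excess risk in \eqref{br}. Hence $\cG_n\ge\cR_n^x$, and likewise $\cG_n\ge\cR_n^y$. \qed

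\subsection{Proof of Theorem \ref{counter}}

The pure strategies of both players are the leaves of the complete binary tree of depth $D=2^{n+1}$. An observation $\xi$ places at each internal node either nothing or an arrow to one of the two children. The set $\Xi$ consists of the placements with the following property:
\begin{equation}\label{onearrow}
\text{along each root-to-leaf path, at most one arrow points away from the path.}
\end{equation}
For distinct leaves $i,j$, look at the node where their paths split. Put $A_\xi(i,j)=1$ if its arrow points towards $j$, $A_\xi(i,j)=-1$ if it points towards $i$, and $A_\xi(i,j)=0$ if there is no arrow. Put $A_\xi(i,i)=0$. The matrix is skew-symmetric, so the two players face the same problem.

\begin{lemma}\label{easy}
In this game, for every mixed strategy $x$ and every $k\ge2$, some estimator based on $k$ observations maximizes $F(x,\cdot)$ up to expected error $4/k+2\sqrt{\log(2k^2)/k}$, for all distributions on $\Xi$.
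\end{lemma}

\begin{lemma}\label{hard}
In this game with $V=0$, every estimator based on $n$ observations has expected gap at least $1/3$ for some distribution on $\Xi$.
\end{lemma}

These lemmas give parts (a) and (b). They are proved in Appendix \ref{appC}. \qed

\subsection{Proof of Theorem \ref{fast}}

For a bounded function $g$ on $\Xi$, write $\osc g=\sup_{\xi,\xi'}|g(\xi)-g(\xi')|$. In the next two lemmas, Assumptions \ref{cc} and \ref{local} hold and $V=0$.

\begin{lemma}\label{offset}
Let $T$ be a multiset of at least $m$ points, and let $\bar z$ be the mean of $\hat z(R)$ over its $m$-subsamples. Then
\[
\PP_T\Phi(\bar z,w)\le\frac\kappa m-\frac1{4\kappa}\osc{\Phi(\bar z,w)}^2\quad\text{for all }w\in\Z.
\]
\end{lemma}

\begin{lemma}\label{recursion}
Let $1\le m<n$, and let $\mathcal E$ be an event of probability at least $\delta$ that is invariant under permutations of $S_n$. There are numbers
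\[
2\kappa\ge\Psi_m\ge\Psi_{m+1}\ge\dots\ge\Psi_n=\EE\bigl[\Delta(\bar z_{m,1})\mid\mathcal E\bigr]
\]
and $\eta_m,\dots,\eta_{n-1}\ge0$ with $\sum_k\eta_k\le\log(1/\delta)$, such that
\begin{equation}\label{riccati}
\Psi_{k+1}\le\frac\kappa m+\frac{\kappa\eta_k}2+4\sqrt{\kappa(\Psi_k-\Psi_{k+1})},\qquad m\le k<n.
\end{equation}
\end{lemma}

Both are proved in Appendix \ref{appD}. Let $m=\lfloor n/2\rfloor\ge n/3$ and $N=n-m\ge n/2$. Suppose that the bound of Theorem~\ref{fast} fails on an event $\mathcal E$ of probability greater than $\delta$, and apply Lemma~\ref{recursion}. Put
\[
v_k=\frac{\Psi_k}\kappa-\frac1m-\frac{\log(1/\delta)}N .
\]
By the definition of $\mathcal E$, we have $2\ge v_m\ge\dots\ge v_n>72/n$.

At least $N/2$ indices $k$ satisfy $\eta_k\le2\log(1/\delta)/N$. For these indices, \eqref{riccati} gives $v_k\ge v_{k+1}+v_{k+1}^2/16$, so
\[
\frac1{v_{k+1}}-\frac1{v_k}\ge\frac1{16+v_{k+1}}\ge\frac1{18}.
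\]
For the other indices the left side is nonnegative. Summing gives $v_n\le36/N\le72/n$, a contradiction. \qed

\section{Conclusion}

For Lipschitz convex-concave losses, the worst-case statistical difficulty of regularized saddle point problems is determined, up to logarithms and a small remainder, by the one-player problems with known linear terms. Without these terms it is not. Under strong convexity and Lipschitz noise, even in opponent-dependent seminorms, averaging over half-samples gives a dimension-free fast rate with high probability.

Our upper bounds concern averages of ESP solutions and make no claim about a single ESP. Theorem~\ref{transfer} is a statement in expectation, and it compares rates that are uniform over distributions. Remark~\ref{logneeded} shows that averaging can lose a logarithm, but we do not know whether every estimator must. It also remains open whether the counterexample of Theorem~\ref{counter} can be realized with only exponentially many strategies.

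\appendix

\section{Proof of Lemmas \ref{avg} and \ref{chain}}\label{appA}

\begin{proof}[Proof of Lemma \ref{avg}]
Let $\phi$ be an affine minorant of $\PP_T\Phi(\cdot,w)$ on $\Z$. Constants do not affect \eqref{bm}, so
\[
\EE\,\PP_R\Phi(z_R,w)-\phi(\bar z)\ \ge\ \EE\min_z\bigl[\PP_R\Phi(z,w)-\phi(z)\bigr]\ \ge\ \min_z\bigl[\PP_T\Phi(z,w)-\phi(z)\bigr]-b_m\ \ge\ -b_m .
\]
A continuous convex function on $\Z$ is the supremum of its affine minorants. This proves \eqref{avg1}.

Next let $w_R$ attain the maximum in $\Gamma_R(\bar z)$, and put $\bar w=\EE w_R$. We use \eqref{avg1} twice: first for the family $w_R$ against $\bar z$, by skew-symmetry, and then for the family $z_R$ against $\bar w$. This gives
\[
\EE\,\PP_R\Phi(\bar z,w_R)\le\PP_T\Phi(\bar z,\bar w)+b_m\le\EE\,\PP_R\Phi(z_R,\bar w)+2b_m .
\]
Since $V(\bar w)\le\EE V(w_R)$, we conclude that
\[
\EE\,\Gamma_R(\bar z)\le\EE\bigl[\PP_R\Phi(z_R,\bar w)-V(\bar w)\bigr]+2b_m\le\EE\,\Gamma_R(z_R)+2b_m.\qedhere
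\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Put $z_k=\EE[\hat z(R_K)\mid S_n,R_0,\dots,R_k]$, so that $z_0=\bar z_{m,K}$ and $z_K=\hat z(R_K)$. Once the data in $I_{k+1},\dots,I_K$ are fixed, $z_k$ is a function $\zeta_k(R_k)$ of the multiset of observations in $R_k$. Also, $z_{k-1}$ is the mean of $\zeta_k(R)$ over the $m$-subsamples $R$ of $T_k=R_{k-1}\cup I_k$.

Condition on the index sets $R_0,\dots,R_{k-1}$, on the data in $I_{k+1},\dots,I_K$, and on the \emph{unordered} multiset of observations in $T_k$. This fixes $\zeta_k$ and $z_{k-1}$. The observations in $R_k$ form a random $m$-subsample of $T_k$ by construction. So do the observations in $R_{k-1}$, because the data are i.i.d.\ and independent of the index sets. Hence \eqref{avg2} gives $\EE\,\Gamma_{R_{k-1}}(z_{k-1})\le\EE\,\Gamma_{R_k}(z_k)+2b_m$. Sum over $k$, and then use \eqref{gamma} and the convexity of $V$:
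\begin{equation}\label{telescope}
\EE\,\Gamma_{R_0}(z_0)\le\EE\,\Gamma_{R_K}(z_K)+2Kb_m=-\EE V(z_K)+2Kb_m\le-\EE V(z_0)+2Kb_m .
\end{equation}

It remains to replace $\Gamma_{R_0}$ by $\Gamma$. Each $T_k$ has $m+\lfloor(n-m)/K\rfloor\ge n/K$ elements. An index therefore survives one round with probability at most $Km/n$, and
\[
\pi:=\Pr(R_K\cap R_0\ne\emptyset)\le m(Km/n)^K .
\]
Let $z_0'$ be the estimator \eqref{est} computed after the observations in $R_0$ are replaced by independent copies. The averages that define $z_0$ and $z_0'$ differ only in terms of total weight $\pi$. By Assumption~\ref{lip}, $|\Phi(z_0,w)-\Phi(z_0',w)|\le\pi B$ for all $w$ and $\xi$. The point $z_0'$ has the same law as $z_0$, and it is independent of the original observations in $R_0$. So Jensen's inequality gives
\[
\EE\,\Gamma(z_0)=\EE\,\Gamma(z_0')\le\EE\,\Gamma_{R_0}(z_0')\le\EE\,\Gamma_{R_0}(z_0)+\pi B .
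\]
Combining this with \eqref{telescope} and \eqref{gamma} proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{bias}}\label{appB}

\begin{proof}
Fix $\ell$ and $T=\{\xi_1,\dots,\xi_N\}$ as in \eqref{bm}. For $u\in\R^N$ put
\[
H(u)=\min_{z\in\Z}\frac1N\sum_{j=1}^Nu_j\,\ell(z,\xi_j).
\]
This function is concave and Lipschitz. We put a prior on the weights $u$, and compare its Bayes risk with both $\cR_k$ and the bias.

Let $p=m/(2N)$ and $q=1/30$. Let $\varepsilon_j$ be Bernoulli$(p)$ and let $E_j$ be standard exponential, all independent. Put $W_j=\varepsilon_jE_j/p$, which has mean one. Given $W$, draw independent Poisson counts $\nu_j$ with means $pW_j/29$, and put $\widetilde W_j=\EE[W_j\mid\nu_j]$. Direct integration gives, for $i\ge1$,
\begin{equation}\label{conj}
\Pr(\nu_j=i)=p(1-q)q^i,\quad \EE[W_j\mid\nu_j=i]=\frac{(1-q)(i+1)}p,\quad \EE\bigl[W_j\mathbb I\{\nu_j=0\}\bigr]=(1-q)^2 .
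\end{equation}

\emph{Step 1: a learner bounds the Bayes risk.} Let $k=\lfloor m/120\rfloor$. The loss $\ell$ is the sum of a loss in $x$ and a loss in $y$, each of the form in Definition~\ref{rates}. So for any $r>\cR_k$, some learner has expected excess risk at most $r$ for $\ell$, from $k$ observations and under every distribution.

List $\nu_j$ copies of each $\xi_j$ in random order. Given $W$ and the length of the list, its entries are i.i.d.\ from the distribution proportional to $\sum_jW_j\delta_{\xi_j}$. If the length is at least $k$, let $\tilde z$ be the output of the learner on the first $k$ entries. Otherwise let $\tilde z$ minimize $\langle a,\cdot\rangle$; this point has excess risk at most $B$ under every distribution.

The number of nonzero counts is binomial with mean $Npq=m/60$. By the Chernoff bound, the list is too short with probability at most $e^{-m/480}$. The total weight $\overline W=N^{-1}\sum_jW_j$ satisfies $\EE\overline W=1$ and $\EE\overline W^2\le1+4/m\le5$. By the Cauchy--Schwarz inequality,
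\[
\EE\,\frac1N\sum_jW_j\,\ell(\tilde z,\xi_j)-\EE H(W)\le r+\sqrt5\,Be^{-m/960}.
\]
Given the counts, $\tilde z$ is independent of $W$, so the first term is at least $\EE H(\widetilde W)$. Letting $r\downarrow\cR_k$, we get
\begin{equation}\label{bayes}
\EE H(\widetilde W)-\EE H(W)\le\cR_k+\sqrt5\,Be^{-m/960}.
\end{equation}

\emph{Step 2: the posterior mean fluctuates half as much as the weights.} Put $Y_j=2\widetilde W_j-1$, which has mean one. We claim that
\begin{equation}\label{stoploss}
\EE(Y_j-s)_+\le\EE(W_j-s)_+\quad\text{for all }s\in\R.
\end{equation}
By \eqref{conj}, $Y_j>1$ when $\nu_j\ge1$. So its smallest value $s_0$ is taken when $\nu_j=0$, and $s_0\ge2(1-q)^2-1\ge0$. For $s\le s_0$, the left side of \eqref{stoploss} is $1-s$, and the claim follows from Jensen's inequality. For $s>s_0$, use $t_+\le p^{-1}e^{pt-1}$ and $Y_j\le2(\nu_j+1)/p$:
\[
\EE(Y_j-s)_+\le\sum_{i\ge1}q^ie^{2i+1-ps}=\frac{e^3}{30-e^2}\,e^{-ps}\le e^{-ps}=\EE(W_j-s)_+ .
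\]

For variables with equal means, \eqref{stoploss} is equivalent to $\EE\psi(Y_j)\le\EE\psi(W_j)$ for all convex $\psi$ \cite[Theorem 3.A.1]{shaked}. Replacing the independent coordinates one at a time gives $\EE H(Y)\ge\EE H(W)$. Since $\widetilde W=(\mathbf 1+Y)/2$, concavity yields
\begin{equation}\label{half}
\EE H(\widetilde W)-\EE H(W)\ge\tfrac12\bigl(H(\mathbf 1)-\EE H(W)\bigr).
\end{equation}

\emph{Step 3: from random weights to subsamples.} For $1\le s\le N$, let $\beta(s)$ be the expression in braces in \eqref{bm}, for a random $s$-subsample. Put $\beta(0)=0$. The average over an $(s+1)$-set is the mean of the averages over its $s$-subsets. Hence $\beta(1)\ge\dots\ge\beta(N)=0$.

Let $s=\sum_j\varepsilon_j$. Jensen's inequality in the variables $E_j$ gives $\EE H(W)\le\EE H(\varepsilon/p)$. Therefore
\[
H(\mathbf 1)-\EE H(W)\ge\EE\Bigl[\frac s{pN}\beta(s)\Bigr]\ge\beta(m)\,\EE\Bigl[\frac s{pN}\mathbb I\{s\le m\}\Bigr]=\beta(m)\Pr\bigl(\mathrm{Bin}(N-1,p)<m\bigr).
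\]
The last probability is at least $1/2$ by Markov's inequality. With \eqref{bayes} and \eqref{half}, this gives $\beta(m)\le4\cR_k+4\sqrt5\,Be^{-m/960}$.
\end{proof}

\section{Proof of Lemmas \ref{easy} and \ref{hard}}\label{appC}

\begin{proof}[Proof of Lemma \ref{easy}]
We build a short list of responses from half of the sample, and select among them with the other half.

For a node $v$, let $x(v)$ be the mass that $x$ gives to the leaves of the subtree at $v$. Call $v$ \emph{heavy} if $x(v)\ge1/k$. An \emph{exit} is a node that is not heavy but has a heavy parent. All leaves below $v$ have the same expected payoff against the part of $x$ outside the subtree at $v$; call it $U(v)$. If $v$ is heavy, let $x^v$ be $x$ conditioned on that subtree. By skew-symmetry, $F(x,x^v)=U(v)$.

For each $j=1,\dots,k$, mark every heavy node that is the first node on its path with mass at most $j/k$. For a given $j$ these nodes have disjoint subtrees, so at most $k^2$ nodes are marked in total. Taking $j=\lceil kx(v)\rceil$ shows that each heavy $v$ has a marked ancestor $v'$, possibly $v$ itself, with $x(v')-x(v)\le1/k$. It follows that
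\begin{equation}\label{marked}
F(x,x^{v'})=U(v')\ge U(v)-1/k .
\end{equation}

The list contains $x^{v'}$ for every marked $v'$. It also contains one leaf below each exit that receives an arrow in one of the first $\lfloor k/2\rfloor$ observations. The heavy nodes are covered by at most $k$ heavy paths from the root. An arrow into an exit either starts at the end of such a path or points away from it. By \eqref{onearrow}, one observation has at most $2k$ such arrows. So the list has at most $2k^2$ entries.

Let the leaf $j^*$ be a best response, with payoff $U^*$, and let $v$ be the last heavy node on its path. If $v=j^*$, then \eqref{marked} gives an entry with payoff at least $U^*-1/k$.

Otherwise the next node $u$ on the path is an exit. Let $\alpha$ be the probability that an observation has an arrow into $u$. The leaf $j^*$ gains at most $\alpha$ against the mass below the sibling of $u$, and at most $1/k$ against the mass below $u$. Thus $U^*\le U(v)+\alpha+1/k$, and by \eqref{marked} the list always has an entry within $\alpha+2/k$ of $U^*$. If $u$ receives an arrow in the first half of the sample, the list also has a leaf below $u$, which is within $2/k$ of $U^*$.

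So the expected error of the best entry is at most $2/k+\alpha(1-\alpha)^{\lfloor k/2\rfloor}\le4/k$. Output the entry with the largest average payoff on the remaining $\lceil k/2\rceil$ observations. Payoffs lie in $[-1,1]$, so by Hoeffding's maximal inequality this adds at most $2\sqrt{\log(2k^2)/k}$ to the expected error.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hard}]
Let $\theta$ assign an arrow to every internal node, and let $j(\theta)$ be the leaf reached by following the arrows from the root. Define $P_\theta$ in two stages. First erase each arrow independently with probability $1/2$. Then delete every arrow lying in a subtree from which some unerased arrow points away. The result satisfies \eqref{onearrow}.

The second stage deletes no arrow on the path to $j(\theta)$. So $j(\theta)$ wins $1/2$ on average against every other leaf, and
\begin{equation}\label{gaplower}
\Delta(x,y)\ge\tfrac12\bigl(1-x_{j(\theta)}\bigr)+\tfrac12\bigl(1-y_{j(\theta)}\bigr).
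\end{equation}

Draw $\theta$ uniformly. Show the estimator its $n$ observations before the second stage, which can only help it. Call a node \emph{hidden} if its arrow is erased in all of them. Given the data, the hidden arrows are independent and uniform. So a leaf with a hidden node on its path equals $j(\theta)$ with posterior probability at most $1/2$. The path to $j(\theta)$ has no hidden node with probability $(1-2^{-n})^D\le e^{-2}$. Hence
\[
\EE\,\tilde x_{j(\theta)}\le\tfrac12+e^{-2}<\tfrac23,
\]
and the same holds for $\tilde y$. By \eqref{gaplower}, the expected gap averaged over $\theta$ is at least $1/3$.
\end{proof}

\section{Proof of Lemmas \ref{offset} and \ref{recursion}}\label{appD}

Let $z=(x,y)$, $z'=(x',y')$ and $w=(x'',y'')$. By Assumption~\ref{local} and the Cauchy--Schwarz inequality,
\[
\osc{\Phi(z,w)-\Phi(z',w)}^2\le\kappa\bigl(\sigma_x\|x-x'\|_{[y'']}^2+\sigma_y\|y-y'\|_{[x'']}^2\bigr).
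\]
So, pointwise in $\xi$,
\begin{equation}\label{sc}
\Phi(\alpha z+(1-\alpha)z',w)\le\alpha\Phi(z,w)+(1-\alpha)\Phi(z',w)-\frac{\alpha(1-\alpha)}{2\kappa}\osc{\Phi(z,w)-\Phi(z',w)}^2 .
\end{equation}
The seminorms are not used again. The oscillation in \eqref{sc} is lower semicontinuous in $(z,z',w)$, and hence measurable.

Let $\zeta$ be a random point of $\Z$. Apply \eqref{sc} to $\zeta$ and $\EE\zeta$, take expectations, and use Jensen's inequality on the left. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives, for fixed $w$,
\begin{equation}\label{jensen}
\EE\,\PP\Phi(\zeta,w)-\PP\Phi(\EE\zeta,w)\ge\frac1{2\kappa}\EE\osc{\Phi(\zeta,w)-\Phi(\EE\zeta,w)}^2 .
\end{equation}
By skew-symmetry, the concave versions of \eqref{sc} and \eqref{jensen} hold in the second argument.

\begin{proof}[Proof of Lemma \ref{offset}]
We first show that $b_m\le\kappa/(2m)$, by the usual stability argument \cite{be}. Take $\ell$ and $T$ as in \eqref{bm}. We may assume $|T|>m$. Let $\zeta_R$ minimize $\PP_R\ell$. Draw $i\in R$ and $j\in T\setminus R$ uniformly, let $R'$ be $R$ with $i$ replaced by $j$, and put $g=\ell(\zeta_{R'})-\ell(\zeta_R)$.

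By \eqref{sc} and optimality, both $\PP_Rg$ and $-\PP_{R'}g$ are at least $\osc g^2/(2\kappa)$. Adding them gives
\[
\frac{\osc g^2}\kappa\le\frac{g(\xi_i)-g(\xi_j)}m\le\frac{\osc g}m,
\]
so $\osc g\le\kappa/m$. The triples $(R,i,j)$ and $(R',j,i)$ have the same law. Therefore
\[
\EE\bigl[\ell(\zeta_R,\xi_j)-\ell(\zeta_R,\xi_i)\bigr]=\tfrac12\EE\bigl[g(\xi_i)-g(\xi_j)\bigr]\le\frac\kappa{2m}.
\]
The expression in braces in \eqref{bm} is at most $\EE(\PP_T-\PP_R)\ell(\zeta_R)$, which is $1-m/|T|$ times the left side. Hence $b_m\le\kappa/(2m)$.

Now let $T$ and $\bar z$ be as in the lemma. We have $\PP_R\Phi(\hat z(R),w)\le0$ for all $w$, so \eqref{avg1} gives $\PP_T\Phi(\bar z,\cdot)\le\kappa/(2m)$. Evaluate this at the midpoint of $\bar z$ and $w$. Using \eqref{sc} and $\Phi(\bar z,\bar z)=0$, we get
\[
\frac\kappa{2m}\ge\frac12\PP_T\Phi(\bar z,w)+\frac1{8\kappa}\osc{\Phi(\bar z,w)}^2.\qedhere
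\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{recursion}]
Let $Q$ be the law of $S_n$ given $\mathcal E$. It is exchangeable, and $\KL(Q\|P^n)\le\log(1/\delta)$. In this proof $\EE$ is the expectation under $Q$, while $\PP$ still integrates a fresh $\xi\sim P$.

For $m\le k\le n$, let $z_k$ be the mean of $\hat z(R)$ over the $m$-subsets of $\{1,\dots,k\}$. Thus $z_n=\bar z_{m,1}$. Let $w_n$ maximize $\PP\Phi(z_n,\cdot)$, and put $w_k=\EE[w_n\mid\xi_1,\dots,\xi_k]$. Both $z_k$ and $w_k$ are symmetric functions of $\xi_1,\dots,\xi_k$. Define
\[
g_k=\Phi(z_k,w_k),\qquad g_k'=\Phi(z_k,w_{k+1}),\qquad\Psi_k=\EE\,\PP g_k .
\]
Then $\Psi_n$ is the conditional mean of the gap. Lemma~\ref{offset} with $T=\{1,\dots,m\}$ gives
\[
\PP g_m\le\PP_Tg_m+\osc{g_m}\le\frac\kappa m-\frac{\osc{g_m}^2}{4\kappa}+\osc{g_m}\le2\kappa,
\]
so $\Psi_m\le2\kappa$.

\emph{Step 1: the decrease of $\Psi_k$ controls the change of $g_k$.} Given $\xi_1,\dots,\xi_k$, the point $z_k$ is fixed and $w_{k+1}$ has mean $w_k$. Given the unordered multiset $\{\xi_1,\dots,\xi_{k+1}\}$, the point $w_{k+1}$ is fixed, and $z_k$ has mean $z_{k+1}$ by exchangeability. Apply \eqref{jensen} in each case:
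\[
\Psi_k-\EE\,\PP g_k'\ge\frac1{2\kappa}\EE\osc{g_k'-g_k}^2,\qquad
\EE\,\PP g_k'-\Psi_{k+1}\ge\frac1{2\kappa}\EE\osc{g_k'-g_{k+1}}^2 .
\]
Adding these and using the triangle inequality, we obtain
\begin{equation}\label{decrease}
\EE\osc{g_{k+1}-g_k}^2\le4\kappa(\Psi_k-\Psi_{k+1}).
\end{equation}
In particular, $\Psi_k$ is nonincreasing.

\emph{Step 2: a small change of $g_k$ implies generalization.} By exchangeability and Lemma~\ref{offset},
\begin{equation}\label{insample}
\EE\,g_{k+1}(\xi_{k+1})=\EE\,\PP_{\{1,\dots,k+1\}}g_{k+1}\le\frac\kappa m-\frac1{4\kappa}\EE\osc{g_{k+1}}^2 .
\end{equation}
Let $Q_k$ be the conditional law of $\xi_{k+1}$ given $\xi_1,\dots,\xi_k$. Let $\tau_k\le1$ be its total variation distance from $P$, and put $\eta_k=\EE\,\KL(Q_k\|P)$. The chain rule gives $\sum_k\eta_k\le\log(1/\delta)$, and Pinsker's inequality gives $\EE\tau_k^2\le\eta_k/2$. The function $g_k$ is determined by $\xi_1,\dots,\xi_k$, so
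\begin{align*}
\EE\bigl[\PP g_{k+1}-g_{k+1}(\xi_{k+1})\bigr]
&\le\EE\bigl[\PP g_k-g_k(\xi_{k+1})\bigr]+\EE\osc{g_{k+1}-g_k}\\
&\le\EE\,\tau_k\osc{g_k}+\EE\osc{g_{k+1}-g_k}\\
&\le\EE\,\tau_k\osc{g_{k+1}}+2\,\EE\osc{g_{k+1}-g_k}.
\end{align*}
Add \eqref{insample} and use $\tau t-t^2/(4\kappa)\le\kappa\tau^2$. Bounding the last term by \eqref{decrease} gives \eqref{riccati}.
\end{proof}

\end{document}
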